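# Noncommutative rank and minimal LFT models of functionally affine LPV systems with generic nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We transform Linear Parameter-Varying (LPV) systems with functional affine dependence into Linear Fractional Transformation (LFT) models, and we prove lower bounds for all LFTs with the same input-output behavior. If the nonlinearity has a realization of order $r$, our uncertainty block has size $\kappa r$, where $\kappa$ is the noncommutative rank of the coefficient matrices. Suppose that this realization is generic and that the number $d$ of scheduling variables exceeds the number $n$ of nonlinear functions. Then, for every minimal LPV system with this nonlinearity, $\kappa r$ is the exact minimum among LFTs that introduce no new poles. Among all LFTs it is minimal up to an explicit additive term, which is at most a fraction $n^2/(2d)$ of it when the realization has blocks of equal size. For $n\ge2$, a generic realization is unique up to isomorphism and can be computed from Taylor coefficients in polynomially many arithmetic operations.

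## I. Introduction

LFT models are the usual starting point for robust and gain-scheduled control of LPV systems. The cost of analysis and synthesis grows with the number of times each scheduling variable is repeated in the uncertainty block. For one variable, the least number of repetitions is a McMillan degree. For several variables no general formula is known.

We study this problem for *functionally affine* LPV systems (FALPVs), whose matrices are affine in $n$ functions $\psi_1,\dots,\psi_n$ of $d$ scheduling variables. Petreczky, Alkhoury and Mercère [1] turn such a system into an LFT by taking copies of a realization $M$ of $\psi$. We use copies of both $M$ and its transpose. The number of copies needed is the *noncommutative rank* $\kappa$ of the coefficient matrices, which is computable in polynomial time.

Our main result is a converse, for generic $M$ and $d>n$. It holds for every minimal FALPV, and it covers LFTs that are not built from $M$ at all.

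- An LFT without new poles cannot have fewer repetitions of any variable than ours.
- An arbitrary LFT can save at most an additive term that does not grow with $d$.

Thus a noncommutative invariant governs the answer, although the scheduling variables commute.

**Motivation.** The LFT of [1] is minimal among *formally* equivalent LFTs, that is, when the scheduling variables are treated as noncommuting operators. A plant only determines its response to real scheduling signals. A designer therefore needs to know the smallest LFT with that response. We show that the LFT of [1] can exceed it by an arbitrarily large factor, and that the McMillan degrees can underestimate it by a factor close to two.

Commutativity also affects the computation of $M$. The procedure in [1] starts from a noncommutative series, whereas for $d\ge2$ the Taylor expansion of $\psi$ gives only sums of its coefficients. We show how to recover a generic $M$ from the Taylor expansion when $n\ge2$.

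**Related work.** The results of [1] extend those of [2] and rest on the realization theories of [3]–[5]. Minimal realization with commuting variables has been studied since [6]. Symbolic factorization [7], [8] and exact order reduction [9] often give small models, but they do not certify minimality. Splitting a matrix into parts factored on the left and on the right is one of the heuristics of [7]. The standard lower bound is the McMillan degree in each variable. Its attainability has been analyzed for low-order systems by symbolic computation [10]. We know of no earlier determination of the minimal order for all FALPVs with a given nonlinearity in a setting where that bound fails.

The characterization of noncommutative rank used here is due to Fortin and Reutenauer [11], building on work of Cohn. Polynomial-time algorithms for it are in [12], [13]. Extracting a zero block from a factorization, as at the end of Lemma 3, is a standard idea in that theory. Vector bundles entered linear systems theory in [15]. Theorem 2 adapts the classical recovery of a determinantal representation from its cokernel [16].

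## II. Definitions and problem formulation

**Notation.** We write $(t)_+=\max(t,0)$, and $\deg_i q$ for the degree of a polynomial $q$ in $p_i$. The scheduling set is $\mathbb P=[-1,1]^d$. For block sizes $m_1,\dots,m_d$, which will be clear from the context, $\Delta_p=\operatorname{diag}(p_1I_{m_1},\dots,p_dI_{m_d})$.

### A. Functional-Affine LPV (FALPV) Models

An FALPV $\Sigma$ with respect to $\psi:\mathbb P\to\mathbb R^n$ is a system

$$
\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}
=\bigl(S_0+\mathcal S(\psi(p(t)))\bigr)\begin{bmatrix}x(t)\\ u(t)\end{bmatrix},
\qquad \mathcal S(\xi)=\sum_{l=1}^n\xi_lS_l ,
\tag{1}
$$

with $x(t)\in\mathbb R^{n_x}$, $x(0)=0$ and $p(t)\in\mathbb P$. The functions $1,\psi_1,\dots,\psi_n$ are assumed linearly independent. We denote the four blocks of the system matrix by $A(p),B(p),C(p),D(p)$.

By [3], $\Sigma$ has minimal state dimension if and only if two conditions hold. The columns of the products $A(p^t)\cdots A(p^1)B(p^0)$, with $t\ge0$ and $p^j\in\mathbb P$, span $\mathbb R^{n_x}$, and so do the rows of the products $C(p^0)A(p^1)\cdots A(p^t)$. Every FALPV can be reduced to a minimal one with the same input-output map, and the result is unique up to a change of basis.

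**Definition 1.** The *rank* of $\Sigma$ is $k=\max_\xi\operatorname{rank}\mathcal S(\xi)$. Its *noncommutative rank* is

$$
\kappa=\min\{\operatorname{codim}U+\dim V:\ S_lU\subseteq V\text{ for }l=1,\dots,n\},
\tag{2}
$$

where $U$ and $V$ are linear subspaces.

By [11], $\kappa$ is the rank of $\mathcal S(\xi)$ over the free skew field, and $k\le\kappa\le2k$. For minimal $\Sigma$, both numbers depend only on the input-output map.

Complex subspaces give the same minimum in (2). Indeed, $f(U)=\operatorname{codim}U+\dim\sum_lS_lU$ satisfies $f(U+\bar U)+f(U\cap\bar U)\le2f(U)$. So if $U$ is a complex minimizer, then so is $U+\bar U$, which has a real basis.

### B. Linear Fractional Representation

A *static LFT* is a triple $M=(F,G,H)$ of real matrices together with block sizes. Its *order* is the sum of the block sizes. It *realizes* the function

$$W_M(p)=H\Delta_p(I-F\Delta_p)^{-1}G,$$

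and its *pole polynomial* is $\det(I-F\Delta_p)$. It is *well-posed* if this polynomial has no zero in $\mathbb P$. It is *stable* if $F^TPF-P<0$ for some block diagonal $P>0$, which implies well-posedness. Static LFTs are *isomorphic* if they differ by a block diagonal similarity.

An *LFT model* consists of a matrix $\hat S_0$ and a well-posed static LFT $\hat M=(\hat F,\hat G,\hat H)$, with equations

$$
\begin{bmatrix}\hat x(t+1)\\ y(t)\end{bmatrix}=\hat S_0\begin{bmatrix}\hat x(t)\\ u(t)\end{bmatrix}+\hat Hw(t),\quad
z(t)=\hat G\begin{bmatrix}\hat x(t)\\ u(t)\end{bmatrix}+\hat Fw(t),\quad w(t)=\Delta_{p(t)}z(t).
$$

Its *sizes* are $m_0=\dim\hat x$ and the block sizes $m_1,\dots,m_d$ of $\hat M$. Its *dimension* is their sum. It is an *LFT model of $\Sigma$* if, from zero initial state, it has the same output as $\Sigma$ for all inputs and all scheduling signals in $\mathbb P$. The problem is to find the least dimension of such a model.

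Throughout, $\psi=W_M$ for a well-posed $M=(F,G,H)$ with one input, $n$ outputs, block sizes $\nu_1,\dots,\nu_d\ge1$ and order $r=\sum_i\nu_i$. This includes the recognizable functions of [1]. We define the polynomials

$$\chi(p)=\det(I-F\Delta_p),\qquad N=(N_1,\dots,N_n)^T=\chi\psi .$$

An LFT model has *no new poles* if every complex zero of its pole polynomial is a zero of $\chi$. The LFT of [1] has this property.

A statement holds for *generic* $M$ if it holds for all $(F,G,H)$ outside a proper algebraic set that depends only on $n,\nu_1,\dots,\nu_d$. In particular it holds for almost every stable $M$, and the exceptional set does not depend on $\Sigma$.

## III. Transforming an FALPV model to a small LFT

Let $(U,V)$ attain the minimum in (2), and put $\kappa_1=\operatorname{codim}U$ and $\kappa_2=\dim V$. Choose $R$ of full row rank with kernel $U$, and $L$ of full column rank with image $V$. Let $R^+$ be a right inverse of $R$ and $L^+$ a left inverse of $L$. Since $S_lU\subseteq V$,

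$$
S_l=P_lR+LQ_l,\qquad P_l=S_lR^+,\qquad Q_l=L^+S_l(I-R^+R).
\tag{3}
$$

With $H_l$ the $l$th row of $H$, define

$$
\mathcal F=\begin{bmatrix}F\otimes I_{\kappa_1}&0\\0&F^T\otimes I_{\kappa_2}\end{bmatrix},\quad
\mathcal G=\begin{bmatrix}G\otimes R\\ \sum_lH_l^T\otimes Q_l\end{bmatrix},\quad
\mathcal H=\begin{bmatrix}\sum_lH_l\otimes P_l&\ G^T\otimes L\end{bmatrix}.
\tag{4}
$$

Reorder the coordinates so that those belonging to the same scheduling variable are adjacent. Let $\mathcal M^\star(\Sigma)$ consist of $S_0$ and $(\mathcal F,\mathcal G,\mathcal H)$.

**Lemma 1.** For every well-posed $M$, $\mathcal M^\star(\Sigma)$ is an LFT model of $\Sigma$ with no new poles and with sizes $n_x,\kappa\nu_1,\dots,\kappa\nu_d$. If $M$ is stable, then so is $(\mathcal F,\mathcal G,\mathcal H)$.

**Theorem 1 (Main result).** Assume that $d>n$ and that $M$ is generic. Let $\Sigma$ be any minimal FALPV with respect to $\psi$. Consider any LFT model of $\Sigma$, with sizes $m_0,m_1,\dots,m_d$.

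1. We have $m_0\ge n_x$ and $m_i\ge k\nu_i$ for $i=1,\dots,d$. An LFT model of $\Sigma$ attaining all these bounds exists if and only if $k=\kappa$.
2. If the model has no new poles, then $m_i\ge\kappa\nu_i$ for $i=1,\dots,d$.
3. Without any assumption on the poles,
$$\sum_{i=1}^d\Bigl(\kappa-\frac{m_i}{\nu_i}\Bigr)_+\le n^2(\kappa-k).$$

The inequalities in Part 1 are the McMillan degree bounds, and Part 1 says exactly when they are attained. By Part 2, $\mathcal M^\star(\Sigma)$ minimizes every block at once among LFTs with no new poles. By Part 3, the least dimension $m^\star$ of any LFT model of $\Sigma$ satisfies

$$
n_x+\kappa r-n^2(\kappa-k)\max_i\nu_i\ \le\ m^\star\ \le\ n_x+\kappa r .
\tag{5}
$$

Recall that $\kappa-k\le\kappa/2$. Hence no LFT saves more than half of our uncertainty block. When the $\nu_i$ are equal, none saves more than a fraction $n^2/(2d)$ of it, however large $\Sigma$ is.

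The next theorem shows that $M$ need not be known in advance.

**Theorem 2.** Let $n\ge2$ and $d\ge1$, and assume that $M$ is generic.

1. Every static LFT of order at most $r$ that realizes $\psi$ is isomorphic to $M$.
2. Given a bound $\bar r\ge r$, such an LFT can be computed with a number of exact arithmetic operations and zero tests polynomial in $\bar r$ and $n$. The algorithm uses only the Taylor coefficients of $\psi$ at $0$ that have degree at most $2\bar r$ and involve at most two variables.

**Remark 1 (Computing $\mathcal M^\star(\Sigma)$).** Obtain $M$ from Theorem 2 if it is not given. Then minimize $\Sigma$ by [3], find $(U,V)$, and apply (4). For rational matrices $S_l$, padded with zeros to be square, the deterministic algorithm of [13] finds an optimal pair $(U,V)$ in polynomial time.

**Example 1 (A row and a column).** Let $B=C=I$, $D=0$ and

$$A(p)=A_0+\begin{bmatrix}0&\psi(p)^T\\ \psi(p)&0\end{bmatrix}.$$

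Here $k=\kappa=2$. Under the assumptions of Theorem 1, the smallest uncertainty block has size exactly $2r$. By Remark 2 below, the transformation of [1] gives $(n+1)r$.

**Example 2 (Gyroscopic coupling).** Let $n=n_x=3$, $B=C=I$, $D=0$ and $A(p)x=A_0x+\psi(p)\times x$. Then $k=2$. The cross products with a line span a plane, and those with a plane span $\mathbb R^3$, so $\kappa=3$.

Take $d\ge4$, all $\nu_i=1$ and $M$ generic. The McMillan bound is two copies of each variable. By Theorem 1, all but at most nine of the $d$ variables need three copies. Without new poles, all of them do.

More generally, the maps $\xi\wedge:\Lambda^j\mathbb R^{2j+1}\to\Lambda^{j+1}\mathbb R^{2j+1}$ have $\kappa/k=(2j+1)/(j+1)$ [14]. By (5), the smallest uncertainty block can therefore be arbitrarily close to twice the McMillan bound.

**Remark 2 (Comparison with existing work).** Under the assumptions of Theorem 1, the LFT of [1] has block sizes $\rho\nu_i$, where $\rho=\operatorname{codim}\bigcap_l\ker S_l$. It thus corresponds to the choice $V=0$ in (2).

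To see this, recall that it is the observable quotient of the reachable LFT $(F\otimes I,\,G\otimes I,\,\sum_lH_l\otimes S_l)$. A proper nonzero complex subspace invariant under $F$ and the block projections would factor $\chi$, contrary to Lemma 4(a) below. By Burnside's theorem these matrices generate the full matrix algebra. The unobservable subspace therefore has the form $\mathbb R^r\otimes U$. Since $H$ has rank $n$, $U=\bigcap_l\ker S_l$.

## IV. Proofs

*Proof of Lemma 1.* Transposing the scalar $\psi_l=H_l\Delta_p(I-F\Delta_p)^{-1}G$ gives $\psi_l=G^T\Delta_p(I-F^T\Delta_p)^{-1}H_l^T$. Hence (4) realizes $\sum_l\psi_l(P_lR+LQ_l)$, which is $\mathcal S(\psi)$ by (3). Its pole polynomial is $\chi^\kappa$, and eliminating $w$ and $z$ gives (1). Finally, $F^TPF<P$ implies $FP^{-1}F^T<P^{-1}$. So $\operatorname{diag}(P\otimes I,P^{-1}\otimes I)$ proves stability. ∎

The proof of Theorem 1 has two main steps. Lemma 3 shows that the pole polynomial of any LFT model vanishes to order $\kappa$ at certain complex points. Lemma 5 shows that such vanishing forces a high degree. We first remove the dynamics.

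**Lemma 2.** Let $\Sigma$ be minimal. Every LFT model of $\Sigma$ has $m_0\ge n_x$, and there are constant matrices $T_1,T_2$ such that $(\hat F,\hat GT_2,T_1\hat H)$ realizes $\mathcal S(\psi)$.

*Proof.* Let $\hat A,\hat B,\hat C,\hat D$ be the blocks of $\hat S_0+W_{\hat M}(p)$. Impulse inputs show that $D=\hat D$, and that all products $C(p^{t+1})A(p^t)\cdots A(p^1)B(p^0)$ equal their hatted versions.

By minimality, finitely many products $A\cdots AB$ placed side by side form a matrix $\mathcal R$ with a right inverse $\mathcal R^+$. Likewise, finitely many stacked products $CA\cdots A$ form a matrix $\mathcal O$ with a left inverse $\mathcal O^+$. Form $\hat{\mathcal R}$ and $\hat{\mathcal O}$ with the same scheduling values. Put $E_1=\mathcal O^+\hat{\mathcal O}$ and $E_2=\hat{\mathcal R}\mathcal R^+$. The equality of the products gives

$$E_1E_2=I,\quad E_1\hat A(p)E_2=A(p),\quad E_1\hat B(p)=B(p),\quad \hat C(p)E_2=C(p).$$

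The first identity gives $m_0\ge n_x$. Take $T_j=\operatorname{diag}(E_j,I)$ and subtract the values at $p=0$. Then $T_1W_{\hat M}T_2=\mathcal S(\psi)$ on $\mathbb P$, and hence as rational functions. ∎

Call $p^*\in(\mathbb C\setminus\{0\})^d$ a *transversal base point* if $\chi,N_1,\dots,N_n$ vanish at $p^*$ and have linearly independent differentials there.

**Lemma 3.** Let $(\hat F,\hat G,\hat H)$ realize $\mathcal S(\psi)$. Its pole polynomial $\hat\chi$ vanishes to order at least $\kappa$ at every transversal base point.

*Proof.* Near such a point use the coordinates $s_i=1/p_i$, and call the point $s^*$. Then

$$\mathcal S(N/\chi)=\hat H(\Delta_s-\hat F)^{-1}\hat G,\tag{6}$$

and $\det(\Delta_s-\hat F)$ differs from $\hat\chi$ by a nonvanishing factor. Let $\ell$ be its order of vanishing at $s^*$.

Choose a direction $\omega\in\mathbb C^d$ with nonzero entries such that $\partial_\omega\chi(s^*)\ne0$ and $\zeta\mapsto\hat\chi(s^*+\zeta\omega)$ has order exactly $\ell$ at $0$. Take a circle around $\zeta=0$ so small that $(\chi\hat\chi)(s^*+\zeta\omega)$ has no other zero on or inside it. For $s$ near $s^*$, we evaluate (6) at $s+\zeta\omega$ and apply $\frac1{2\pi\mathrm i}\oint d\zeta$ to both sides.

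On the right, $\Delta_{s+\zeta\omega}-\hat F=\Delta_\omega(\zeta I-K(s))$ with $K(s)=\Delta_\omega^{-1}(\hat F-\Delta_s)$. The spectral projection

$$\Pi(s)=\frac1{2\pi\mathrm i}\oint(\zeta I-K(s))^{-1}d\zeta$$

is holomorphic in $s$ and has rank $\ell$. Since $\Pi^2=\Pi$, the right side becomes $\Gamma_1(s)\Gamma_2(s)$, where $\Gamma_1=\hat H\Pi$ and $\Gamma_2=\Pi\Delta_\omega^{-1}\hat G$.

On the left, $\chi$ has exactly one zero inside the circle. It lies at $\sigma(s)$, the projection of $s$ along $\omega$ onto $\{\chi=0\}$. Therefore

$$
\mathcal S(\eta(s))=\Gamma_1(s)\Gamma_2(s),\qquad \eta(s)=\frac{N(\sigma(s))}{\partial_\omega\chi(\sigma(s))}.
\tag{7}
$$

We have $\eta(s^*)=0$. The differential of $\sigma$ maps onto $\ker d\chi$, and by transversality $dN$ maps $\ker d\chi$ onto $\mathbb C^n$. So $d\eta(s^*)$ is surjective.

Let $U=\ker\Gamma_2(s^*)$ and $V=\operatorname{im}\Gamma_1(s^*)$. Differentiating (7) at $s^*$ shows that every $\mathcal S(\xi)$ has the form $\dot\Gamma_1\Gamma_2(s^*)+\Gamma_1(s^*)\dot\Gamma_2$. Hence it maps $U$ into $V$.

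Also $\Gamma_1(s^*)\Gamma_2(s^*)=0$. Thus $\operatorname{im}\Gamma_2(s^*)$ lies in the kernel of the restriction of $\Gamma_1(s^*)$ to the $\ell$-dimensional space $\operatorname{im}\Pi(s^*)$. That restriction has image $V$. It follows that $\operatorname{codim}U+\dim V\le\ell$, and so $\kappa\le\ell$. ∎

We now locate the transversal base points. Let $X=(\mathbb{CP}^1)^d$, with $p_i=\beta_i/\alpha_i$. Let $h_i$ be the hyperplane class of the $i$th factor, so that $h_i^2=0$. The Hautus observability matrix of $M$ is a map of vector bundles

$$
\Phi=\begin{bmatrix}\Delta_\alpha-F\Delta_\beta\\ H\Delta_\beta\end{bmatrix}:\quad
\mathcal V=\bigoplus_i\mathcal O_X(-h_i)^{\nu_i}\longrightarrow\mathcal O_X^{r+n}.
$$

Let $Z_c$ be the set where $\dim\ker\Phi=c$, and let $Z=\bigcup_{c\ge1}Z_c$. Let $Z^\circ$ be the set of points of $Z\cap(\mathbb C\setminus\{0\})^d$ at which $[\,I-F\Delta_p\ \ G\,]$ has rank $r$. On the chart $\alpha=(1,\dots,1)$, the vector $v=\operatorname{adj}(I-F\Delta_p)G$ satisfies

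$$\Phi v=\begin{bmatrix}\chi G\\ N\end{bmatrix}.\tag{8}$$

Let $\mathrm{Gr}$ be the Grassmannian of $r$-dimensional subspaces of $\mathbb C^{r+n}$. Denote its tautological subbundle by $\mathcal K$ and its rank $n$ quotient bundle by $\mathcal Q$. Define

$$\tilde X=\{(p,K)\in X\times\mathrm{Gr}:\ \operatorname{im}\Phi(p)\subseteq K\}.$$

This is the zero locus of the section of $\operatorname{Hom}(\mathcal V,\mathcal Q)$ induced by $\Phi$.

**Lemma 4.** For $d\ge2$ and generic $M$, the following hold.

(a) $F$ is invertible, $\deg_i\chi=\nu_i$, and $\chi$ is irreducible over $\mathbb C$.

(b) Each $Z_c$ is empty or has codimension $c(c+n)$. The variety $\tilde X$ is smooth of pure dimension $d$, and its class is the top Chern class of $\operatorname{Hom}(\mathcal V,\mathcal Q)$.

(c) Near each point of $Z^\circ$ there are holomorphic frames in which $\Phi=\operatorname{diag}(I_{r-1},\varphi)$, with $\varphi=(\chi,N_1,\dots,N_n)^T$. Each such point is a transversal base point.

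(d) $Z\setminus Z^\circ$ is empty or has dimension at most $d-n-2$. If $d>n$, then $Z^\circ\ne\emptyset$.

*Proof.* (a) The coefficient of $\prod_ip_i^{\nu_i}$ in $\chi$ is $\pm\det F$, which gives the degrees. The polynomial $\det(\Delta_s-F)$ always has total degree $r$, so its irreducibility is a Zariski open condition on $F$.

This condition holds when $F$ is the sum of a cyclic permutation matrix and a diagonal matrix with distinct entries. In that case the polynomial is $\prod_if_i(s_i)-1$, where each $f_i$ has simple roots. Eisenstein's criterion, with a linear factor of $f_2$, applies to its reversal in $s_1$. Irreducibility passes to $\chi$ under $s_i=1/p_i$, because $\chi(0)=1$ excludes monomial factors.

(b) Every bundle map $\mathcal V\to\mathcal O_X^{r+n}$ has the form $E\Delta_\alpha+E'\Delta_\beta$ with constant $E,E'$. These maps span each fiber of $\operatorname{Hom}(\mathcal V,\mathcal O_X^{r+n})$ and of $\operatorname{Hom}(\mathcal V,\mathcal Q)$. By the Bertini–Sard theorem, a general one is transversal to the rank strata of the first bundle and to the zero section of the second; see [17, Ch. 5].

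Transversality is preserved by left multiplication by $GL_{r+n}$, which brings a general $E$ to $[I\ \ 0]^T$. So it holds for $\Phi$ when $(F,H)$ is generic. The corank $c$ stratum has codimension $c(c+n)$, and $\operatorname{Hom}(\mathcal V,\mathcal Q)$ has rank $nr=\dim\mathrm{Gr}$. This proves (b).

(c) At a point of $Z^\circ$, the matrix $I-F\Delta_p$ has corank one and $G$ is outside its image. Hence $v\ne0$, and $v$ spans $\ker\Phi$. Complete $v$ to a local frame by vectors $w_1,\dots,w_{r-1}$. The vectors $\Phi w_j$, the vector $(G^T,0)^T$ and the last $n$ standard basis vectors form a local frame of the target. By (8), $\Phi$ has the stated form in these frames. Transversality to the corank one stratum says that $d\varphi$ is surjective.

(d) Let $D_0$ be the dimension of the space of complex triples $M$. Consider all $(M,p,[w])$ with $p\in X$, $0\ne w\in\mathcal V_p$ and $\Phi(p)w=0$. The last equation has no solution $M$ when $\Delta_\beta w=0$. Otherwise it imposes $r+n$ independent affine conditions on $M$. These triples thus form an irreducible variety of dimension $D_0+d-n-1$.

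Those with $p\notin Z^\circ$ form a closed subset. It is a proper subset: at $p=(1,\dots,1)$ we can take $I-F$ of corank one, $H$ vanishing on its kernel, and $G$ outside its image. Its fiber over a generic $M$ is therefore empty or has dimension at most $d-n-2$.

Now let $d>n$. If $Z$ were empty, $\operatorname{coker}\Phi$ would be a bundle of rank $n$ with total Chern class $\prod_i(1+\nu_ih_i)$. This is impossible, as that product has a nonzero term of degree $n+1$. Every component of the degeneracy locus $Z$ has dimension at least $d-n-1$, so $Z^\circ\ne\emptyset$. ∎

**Lemma 5.** Let $d>n$ and let $M$ be generic. Suppose that a polynomial $q\ne0$ has $\deg_iq\le e_i$ and vanishes to order at least $\mu$ at every transversal base point. Then

$$\sum_{i=1}^d\Bigl(\mu-\frac{e_i}{\nu_i}\Bigr)_+\le n^2\mu .$$

*Proof.* **An effective divisor.** The projection $\tilde X\to X$ is an isomorphism outside $Z$. Its fibers over $Z_c$ have dimension $nc$, so the preimage of $Z_c$ has dimension at most $d-c^2$. Hence $\tilde X$ is irreducible. By Lemma 4(d), the preimage of $Z\setminus Z^\circ$ has codimension at least two.

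On $\tilde X$, $\Phi$ maps $\mathcal V$ into $\mathcal K$. The determinant $\theta$ of this map vanishes exactly over $Z$. Writing $c_j=c_j(\mathcal Q)$, its divisor has class $\sum_i\nu_ih_i-c_1$.

Near a point of $Z^\circ$, use the frames of Lemma 4(c). A point of $\tilde X$ is then a point $p$ together with a line in $\mathbb C^{n+1}$ containing $\varphi(p)$, and $\varphi$ is $\theta$ times a local generator of that line. So $\theta$ divides every entry of $\varphi$. The entries of $\varphi$ are part of a coordinate system on $X$, and $q$ vanishes to order $\mu$ along $\{\varphi=0\}$. Hence $q$ lies locally in the $\mu$th power of the ideal they generate, and $\theta^\mu$ divides $q$ on $\tilde X$.

Regard $q$ as a section of $\mathcal O_X(\sum_ie_ih_i)$. We have shown that $q/\theta^\mu$ is regular outside a set of codimension two. Since $\tilde X$ is smooth, it is regular everywhere. Thus the class

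$$\mu c_1-\sum_i(\mu\nu_i-e_i)h_i\tag{9}$$

is effective on $\tilde X$.

**Intersection numbers.** For $J\subseteq\{1,\dots,d\}$ with $|J|=j$, put

$$\delta(J)=\int_{\tilde X}c_1^{\,j}\prod_{i\notin J}h_i .$$

By Lemma 4(b), the class of $\tilde X$ is $\prod_i(c_n+h_ic_{n-1})^{\nu_i}$. Extracting the coefficient of $\prod_{i\in J}h_i$ gives

$$\delta(J)=\tau_j\prod_{i\in J}\nu_i,\qquad \tau_j=\int_{\mathrm{Gr}}c_1^{\,j}\,c_{n-1}^{\,j}\,c_n^{\,r-j}.$$

By Schubert calculus [18, §9.4], the integral over $\mathrm{Gr}$ of a symmetric polynomial of degree $nr$ in the Chern roots of $\mathcal Q$ is the coefficient of $s_{(r,\dots,r)}$ in its Schur expansion. Schur polynomials are orthonormal characters of the unitary group $U(n)$, and $s_{(r,\dots,r)}$ is the character $\det^r$. On the eigenvalues of a unitary matrix $\Omega$, the polynomials $c_1,c_{n-1},c_n$ take the values $\operatorname{tr}\Omega$, $\overline{\operatorname{tr}\Omega}\,\det\Omega$ and $\det\Omega$. Therefore

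$$\tau_j=\int_{U(n)}|\operatorname{tr}\Omega|^{2j}\,d\Omega ,$$

with normalized Haar measure. Since $|\operatorname{tr}\Omega|\le n$, we get $0<\tau_j\le n^2\tau_{j-1}$.

**Conclusion.** Let $J=\{i:e_i<\mu\nu_i\}$, and assume that $j=|J|\ge1$. The classes $c_1$ and $h_i$ belong to base-point-free linear systems. So the effective class (9) has nonnegative intersection with $c_1^{\,j-1}\prod_{i\notin J}h_i$. This reads

$$\sum_{i\in J}(\mu\nu_i-e_i)\,\delta(J\setminus\{i\})\le\mu\,\delta(J).$$

Dividing by $\tau_{j-1}\prod_{i\in J}\nu_i$ gives $\sum_{i\in J}(\mu-e_i/\nu_i)\le\mu\tau_j/\tau_{j-1}\le n^2\mu$. ∎

*Proof of Theorem 1.* By Lemma 2, $m_0\ge n_x$, and after changing $\hat G$ and $\hat H$ we may assume that $\hat M$ realizes $\mathcal S(\psi)$. Its pole polynomial $\hat\chi$ is unchanged and has $\deg_i\hat\chi\le m_i$. By Lemma 4, a transversal base point exists. The case $k=0$ is trivial, so let $k\ge1$.

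Choose a $k\times k$ minor $f(\xi)$ of $\mathcal S(\xi)$ that is not identically zero. Let $\hat H'$ and $\hat G'$ be the corresponding rows of $\hat H$ and columns of $\hat G$. The Schur complement formula gives

$$
\hat\chi\,\frac{f(N)}{\chi^k}=\det\begin{bmatrix}I-\hat F\Delta_p&-\hat G'\\ \hat H'\Delta_p&0\end{bmatrix},
$$

which is a polynomial. Now $\chi$ does not divide $f(N)$, because $\chi,N_1,\dots,N_n$ are part of a coordinate system at a transversal base point. Since $\chi$ is irreducible,

$$\hat\chi=\chi^kq,\qquad \deg_iq\le e_i:=m_i-k\nu_i ,$$

for a polynomial $q\ne0$. By Lemma 3, $q$ vanishes to order at least $\mu:=\kappa-k$ at every transversal base point.

**Part 1.** Since $q\neq0$, all $e_i$ are nonnegative. If they are all zero, then $q$ is a nonzero constant, and so $\mu=0$. Conversely, if $k=\kappa$, then $\mathcal M^\star(\Sigma)$ attains the bounds.

**Part 2.** If there are no new poles, then $\hat\chi=\chi^{k'}$ for some $k'$, by irreducibility. This polynomial vanishes to order exactly $k'$ at a transversal base point. By Lemma 3, $k'\ge\kappa$, and hence $m_i\ge\deg_i\hat\chi\ge\kappa\nu_i$.

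**Part 3.** Apply Lemma 5 to $q$, and note that $\mu-e_i/\nu_i=\kappa-m_i/\nu_i$. ∎

*Proof of Theorem 2.* Partition $M$ into blocks $F_{ij},G_i,H_i$. On the $i$th coordinate axis, $\psi=p_iH_i(I-p_iF_{ii})^{-1}G_i$. For generic $M$ this one-variable realization is minimal. The Ho–Kalman algorithm therefore finds $\nu_i$ and, up to similarity, $(F_{ii},G_i,H_i)$. Fix the bases it produces.

Any realization of $\psi$ of order at most $r$ must have the same block sizes. After a block diagonal similarity it also has the same $F_{ii},G_i,H_i$. It remains to determine $F_{ij}$ and $F_{ji}$ for each pair $i<j$. Setting the other variables to zero leaves a generic LFT in two variables, so we may assume $d=2$.

**Finding $\chi$ and $N$.** The polynomial $\chi$ does not divide every $N_l$, since otherwise $\psi$ would be constant by comparison of degrees. Consider polynomials $\chi',N'$ of bidegree at most $(\nu_1,\nu_2)$ such that $\chi'(0)=1$ and $\chi'\psi-N'$ has no terms of degree at most $2r$. These are linear conditions on their coefficients. They imply $\chi'N=\chi N'$, because the difference has degree at most $2r$. By Lemma 4(a), their only solution is $(\chi,N)$. In particular, every realization with these block sizes has pole polynomial $\chi$.

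**Finding the state space.** Put $Y=H\Delta_p(I-F\Delta_p)^{-1}$. Let $\mathcal Y$ be the space of functions $y/\chi$, where $y\in\mathbb R[p]^n$ has bidegree at most $(\nu_1,\nu_2)$, $y(0)=0$, and

$$\chi\ \text{ divides }\ y_lN_{l'}-y_{l'}N_l\quad\text{for all }l,l'.\tag{10}$$

This space is computed from $\chi$ and $N$ by linear algebra. It contains the columns of $Y$, since $\operatorname{adj}(I-F\Delta_p)$ has rank at most one on $\{\chi=0\}$. The same holds for any other realization with these block sizes.

We claim that the columns of $Y$ span $\mathcal Y$. Since $n\ge2$, Lemma 4(b) gives $Z=\emptyset$, so $\operatorname{coker}\Phi$ is a vector bundle on $X$. Let $y/\chi\in\mathcal Y$. By the degree bound, the only possible polar curve of $y/\chi$ on $X$ is the closure of $\{\chi=0\}$. Choose $l$ with $\chi\nmid N_l$ and put $\lambda=y_l/N_l$. By (8),

$$
\begin{bmatrix}0\\ y/\chi\end{bmatrix}-\Phi\,\frac{\lambda v}{\chi}=\begin{bmatrix}-\lambda G\\ (y-\lambda N)/\chi\end{bmatrix}.
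$$

By (10), the right side has no pole along that curve. So the image of $(0,y/\chi)$ in $\operatorname{coker}\Phi$ has no polar curve and is a global section. The Künneth formula gives $H^1(X,\mathcal V)=0$, so this section is the image of a constant vector $(-g,c)$. Hence $(g,\,y/\chi-c)=\Phi w$ for some rational $w$, that is, $y/\chi=Yg+c$. Evaluation at $0$ gives $c=0$, and taking real parts proves the claim.

**Finding $F$.** On the two axes, $Y$ equals

$$[\,p_1H_1(I-p_1F_{11})^{-1}\ \ 0\,]\quad\text{and}\quad[\,0\ \ p_2H_2(I-p_2F_{22})^{-1}\,].$$

Both matrices are known. By the claim and the observability of $(H_i,F_{ii})$, an element of $\mathcal Y$ is determined by its restrictions to the axes, and the columns of $Y$ are linearly independent over $\mathbb R$. So $Y$ is the unique solution of a linear system. Then $F$ is the unique constant solution of

$$Y=(H+YF)\Delta_p .$$

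Any other realization of order at most $r$, in the bases fixed above, satisfies the same equations. This proves Part 1. There are fewer than $\bar r^2$ pairs of variables, and all the linear systems have size polynomial in $\bar r$ and $n$. This proves Part 2. ∎

## V. Conclusions

For a generic nonlinearity with fewer components than scheduling variables, the smallest LFT without new poles of any minimal FALPV has dimension $n_x+\kappa r$. Allowing new poles lowers this by at most the additive term in (5). The model attaining $n_x+\kappa r$ is explicit and can be computed in polynomial time.

We do not know whether the additive term is needed. The lower bounds do not cover $d\le n$ or special nonlinearities such as polynomials, although Lemma 1 applies there. Some restriction on $d$ is necessary, since for $d=1$ and generic $M$ classical realization theory gives an uncertainty block of size at most $kr$.

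## References

[1] M. Petreczky, Z. Alkhoury, G. Mercère, "On the equivalence between functionally affine LPV state-space representations and LFT models," arXiv preprint, May 2025.

[2] Z. Alkhoury, M. Petreczky, G. Mercère, "Structural properties of affine LPV to LFT transformation: minimality, input-output behavior and identifiability," *Proc. IEEE CDC*, 2016.

[3] M. Petreczky, R. Tóth, G. Mercère, "Realization theory for LPV state-space representations with affine dependence," *IEEE Trans. Automat. Control* 62, 2017.

[4] C. Beck, J. Doyle, "A necessary and sufficient minimality condition for uncertain systems," *IEEE Trans. Automat. Control* 44, 1999.

[5] J. A. Ball, G. Groenewald, T. Malakorn, "Structured noncommutative multidimensional linear systems," *SIAM J. Control Optim.* 44, 2005.

[6] S.-Y. Kung, B. Lévy, M. Morf, T. Kailath, "New results in 2-D systems theory, Part II," *Proc. IEEE* 65, 1977.

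[7] J. C. Cockburn, B. G. Morton, "Linear fractional representations of uncertain systems," *Automatica* 33, 1997.

[8] S. Hecker, A. Varga, "Symbolic manipulation techniques for low order LFT-based parametric uncertainty modelling," *Int. J. Control* 79, 2006.

[9] D. Zhao, *Exact Order Reduction for State-Space Models of Multidimensional Systems*, doctoral thesis, Akita Prefectural University, 2019.

[10] M. L. Doan, T. T. Nguyen, Z. Lin, L. Xu, "Notes on minimal realizations of multidimensional systems," *Multidimens. Syst. Signal Process.* 26, 2015.

[11] M. Fortin, C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.* 52, 2004.

[12] A. Garg, L. Gurvits, R. Oliveira, A. Wigderson, "Operator scaling: theory and applications," *Found. Comput. Math.* 20, 2020.

[13] G. Ivanyos, Y. Qiao, K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time," *Comput. Complexity* 27, 2018.

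[14] H. Derksen, V. Makam, "On non-commutative rank and tensor rank," *Linear Multilinear Algebra* 66, 2018.

[15] C. Martin, R. Hermann, "Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants," *SIAM J. Control Optim.* 16, 1978.

[16] A. Beauville, "Determinantal hypersurfaces," *Michigan Math. J.* 48, 2000.

[17] D. Eisenbud, J. Harris, *3264 and All That*, Cambridge University Press, 2016.

[18] W. Fulton, *Young Tableaux*, Cambridge University Press, 1997.
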